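# An Average-plus-Diameter Criterion for Consistent Bayesian Model Selection with Arbitrary Priors and Parameter Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Criteria computed from Markov chain Monte Carlo (MCMC) output, such as DIC, ABIC and AEBIC, are intended for complex models, but their theory requires every candidate to be regular. This paper shows that an ordinary posterior is unlikely to overfit without revealing it. For Gaussian responses, Poisson responses with bounded log-means, and models with bounded log-likelihood ratios, the optimism of the average deviance is controlled by the largest divergence between posterior draws. The bound is nonasymptotic and holds uniformly over all parameter spaces and priors. Adding this divergence to the average deviance gives an invariant *Average-plus-Diameter Criterion* (ADC). ADC satisfies an oracle inequality and is consistent in low and high dimensions, with no smoothness, identifiability or entropy condition on the competing models. With $T$ draws, the bound fails with probability $O(T^{-c}\log n)$. No rule based on $T$ draws can have worst-case selection error below order $T^{-2/3}$, and the largest divergence cannot be replaced by a fixed multiple of its mean.

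**Keywords:** Asymptotic Consistency; Deviance Information Criterion; High-Dimensional Data; Markov Chain Monte Carlo; Oracle Inequality.

## 1 Introduction

The classical model selection criteria, AIC (Akaike, 1974), BIC (Schwarz, 1978) and EBIC (Chen and Chen, 2008), penalize a maximized likelihood. For many models fitted by MCMC, this maximum is hard to find or does not exist. Spiegelhalter et al. (2002) therefore built the deviance information criterion (DIC) from posterior draws. DIC is neither consistent nor invariant to reparameterization, and its theoretical and predictive foundations have been questioned (Spiegelhalter et al., 2014).

Xue, Luo and Liang (2017) asked for a consistent and invariant criterion based on MCMC output. Write $D(\beta)=-2\sum_i\log f_i(X^{(i)}|\beta)$ for the deviance of a model $S$ of size $|S|$. They proposed

$$\mathrm{AEBIC}(S)=E[D(\beta)\mid X_n,S]+|S|\log n+2\gamma|S|\log p,$$

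where $p$ is the number of candidate variables, together with its low-dimensional version ABIC, which has $\gamma=0$. Their consistency proof shows that the average deviance is close to the minimum deviance. It requires every candidate to have a smooth likelihood, a unique optimum, a well-conditioned information matrix and a small dimension. These requirements exclude most of the models for which such a criterion is wanted.

Other results cover parts of this problem. The theory of WAIC and WBIC (Watanabe, 2010, 2013) allows singular models, but these must be analytic, compact and of fixed dimension, and WBIC needs a tempered posterior. The singular BIC of Drton and Plummer (2017) needs maximized likelihoods and known learning coefficients. Plummer (2008) and Xiao and Rabe-Hesketh (2026) gave invariant versions of DIC, which do not aim at consistency. Bellec and Zhang (2021) proved oracle inequalities for selection by unbiased risk estimation when the estimators are Lipschitz in the data, and the mean of a multimodal posterior can have an arbitrarily large Lipschitz constant. PAC-Bayesian bounds (Catoni, 2007; Maurer, 2025) allow arbitrary priors, but at the ordinary temperature they involve normalizing constants or prior probabilities that a sampler does not report.

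We show that one additional statistic of the ordinary posterior sample removes the need for regularity of the competing models. Let

$$J(\beta,\beta')=\sum_{i=1}^n\int\{f_i(x|\beta)-f_i(x|\beta')\}\log\frac{f_i(x|\beta)}{f_i(x|\beta')}\,dx$$

be the Jeffreys divergence between two fits. Given two posterior chains $\beta_1,\dots,\beta_T$ and $\beta'_1,\dots,\beta'_T$ for the model $S$, define

$$\mathrm{ADC}(S)=\frac1T\sum_{k=1}^TD(\beta_k)+\alpha\max_{k,l\le T}J(\beta_k,\beta'_l)+\mathrm{pen}(S).\tag{1}$$

Here $\alpha$ is a constant and $\mathrm{pen}(S)$ is a deterministic penalty, such as $|S|\log n$. We call the maximum in (1) the *diameter* of the sample.

Our main result is that the diameter controls overfitting with high probability, whatever the prior and the parameter space. For Gaussian responses, the optimism of the average deviance lies, up to small errors, between the smallest and the largest sampled value of $J$. An oracle inequality and selection consistency follow.

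Section 2 explains the criterion informally. Section 3 states the results, whose proofs are in the Appendix. Section 4 applies them to generalized linear models with nonlinear competitors. Section 5 concludes.

## 2 Intuitions on ADC

Let $X_n=(X^{(1)},\dots,X^{(n)})$ be independent observations with true densities $f_i^*$. Fixed covariates are absorbed into the index $i$. A model $S$ consists of jointly measurable densities $f_i(x|\beta)$, with $\beta\in\Theta_S$, and a proper prior $\pi$. It may depend on $n$ and need not contain the truth.

We write $\Pi$ for the posterior, $\langle\cdot\rangle$ for the posterior average over $\beta$, and $\langle\cdot\rangle'$ for the posterior average over an independent copy $\beta'$. The symbol $E$ denotes expectation under the true distribution. Let $D^*$ be the deviance of the true densities. Define the *loss* and the *optimism* of $\beta$ by

$$K(\beta)=2\sum_{i=1}^n\mathrm{KL}\{f_i^*\,\|\,f_i(\cdot|\beta)\},\qquad G(\beta)=K(\beta)-\{D(\beta)-D^*\}.$$

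Since $D^*$ is common to all models, the deviance would rank fits by their losses if $G$ were zero.

Consider $X_n\sim N(\mu^*,\sigma^2I)$ and a model with mean vector $\mu(\beta)$. Put $\xi=(X_n-\mu^*)/\sigma$ and $v=\{\mu(\beta)-\mu^*\}/\sigma$. Then

$$K=\|v\|^2,\qquad G=2\xi^Tv,\qquad J=\|v-v'\|^2.\tag{2}$$

Stein's (1981) identity gives $E\langle G\rangle=E\langle\langle J\rangle'\rangle$. This explains DIC and the use of the mean of $J$ over two chains by Plummer (2008).

An identity between expectations does not control a particular dataset. A posterior can place most of its mass on one value that fits the noise. Its mean divergence is then small, while its optimism is large. However, such a value is typically the best of many competitors, and the best seldom wins by a wide margin. A moderately long run should therefore visit a distant runner-up. Related phenomena are known for Gaussian fields under the name of multiple peaks (Chatterjee, 2014; Ding, Eldan and Zhai, 2015).

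To quantify this, we shift the noise in the direction of the sampled value. This gives

$$E\left\langle\frac{\exp(tG-2t^2K)}{\langle\exp(tJ)\rangle'}\right\rangle\le1.$$

The denominator cannot be estimated from draws, because it may be dominated by values that are never sampled. But the inequality survives when both averages are restricted to $\{K<R\}$, where $J\le4R$. If $t$ is a small multiple of $(\log T)/R$, the values missed by the sample contribute at most one to the denominator. Applying this at every dyadic $R$ removes the need to know the loss.

The resulting procedure is as follows.

(a) *For each candidate $S$, run two independent chains of length $T_S$ on its ordinary posterior.*

(b) *Calculate $\mathrm{ADC}(S)$ from (1).*

(c) *Select a model $\widehat S$ that minimizes it.*

**Remark:**

- ADC depends on the draws only through the fitted distributions. It is unaffected by reparameterization and label switching.
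- It requires no optimization, tempering, data splitting or evaluation of the prior density beyond what the sampler needs.

## 3 Asymptotic Consistency of ADC

For a given model, let $\bar D$, $\bar K$ and $\bar G$ be averages over the first chain. Let $K_{\max}$ be the largest loss in either chain, and put

$$J_{\max}=\max_{k,l}J(\beta_k,\beta'_l),\qquad J_{\min}=n^2\wedge\min_{k,l}J(\beta_k,\beta'_l).$$

The truncation at $n^2$ only limits the number of scales in the proof. We use the following conditions.

**(A1)** One of the following holds for all candidates, with a common constant $B$.

- (a) The true and fitted distributions are normal with a common known variance $\sigma^2$. The means are unrestricted.
- (b) $|\log\{f_i(x|\beta)/f_i^*(x)\}|\le B$ for all $i$, $x$ and $\beta$.
- (c) The true and fitted distributions are Poisson, with log-means in $[-B,B]$.

**(A2)** Given the data, the two chains are independent and every draw has distribution $\Pi$. The second chain avoids any given set $F$ with probability at most $\exp\{-\sqrt T\,\Pi(F)\}$.

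**(A3)** For the true model $S^*$, of size $s_0\ge1$, there is a constant $c_0>0$ such that $V_n:=\log\langle e^{c_0K}\rangle=o_p(s_0\log n)$.

Condition (A1) does not restrict how the fitted distributions vary with $\beta$. Case (b) includes binary and categorical models whose probabilities are bounded away from zero, and case (a) does not involve $B$.

Condition (A2) holds for independent draws. It also holds for stationary reversible chains with absolute spectral gap $g\ge T^{-1/2}$, because the transition operator restricted to $F^c$ has norm at most $1-g\Pi(F)$.

Condition (A3) is used only for consistency, and it concerns only the true model. It is verified for generalized linear models in Section 4.

The first lemma is a change of measure. Let $P^*$ be the law of $X_n$, and let $\ell_x(\beta)$ be the log-likelihood ratio of $\beta$ to the truth at the dataset $x$.

**Lemma 1** (Change of measure). *Suppose that, for each $\beta$, a weight $w_\beta\ge0$ and a Markov kernel $M_\beta$, both measurable in $\beta$, satisfy*

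$$\int P^*(dx)\,w_\beta(x)M_\beta(x,\cdot)=P^*.$$

*Put*

$$\Lambda(\beta,\beta')=\int M_\beta(X_n,dz)\exp\big[\{\ell_z(\beta')-\ell_z(\beta)\}-\{\ell_{X_n}(\beta')-\ell_{X_n}(\beta)\}\big].$$

*Then, under (A1), every bounded measurable $\omega\ge0$ satisfies*

$$E\left\langle\frac{\omega(\beta)\,w_\beta(X_n)}{\langle\omega(\beta')\Lambda(\beta,\beta')\rangle'}\right\rangle\le1,$$

*with the convention $0/0=0$.*

In case (b), write $h_i(x|\beta)=\log\{f_i(x|\beta)/f_i^*(x)\}$ and define

$$\widehat K(\beta)=\sum_ih_i(X^{(i)}|\beta)^2,\qquad\widehat J(\beta,\beta')=\sum_i\{h_i(X^{(i)}|\beta')-h_i(X^{(i)}|\beta)\}^2.$$

**Lemma 2** (Comparison of divergences). *Under (A1), there is $b\ge4$, depending only on $B$, such that*

$$J(\beta,\beta')\le b\max\{K(\beta),K(\beta')\},\qquad K(\beta)\le b\{K(\beta')+J(\beta,\beta')\}.\tag{3}$$

*In case (b), with $C_1=e^{9B+4B^2}$, each of the following is at most one:*

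$$E\langle e^{\widehat K-C_1K}\rangle,\qquad E\langle\langle e^{\widehat J-C_1J}\rangle'\rangle,\qquad E\langle\langle e^{J/C_1-\widehat J}\rangle'\rangle.\tag{4}$$

**Lemma 3** (Exponential inequality). *Assume (A1) and let $0<\epsilon<1$. There are $\kappa_0\ge1$ and $t_0>0$, depending only on $\epsilon$ and $B$, such that for $0<t\le t_0$, $R>0$ and either sign,*

$$E\Big\langle1\{K<R\}\exp\big[\tfrac12\{t(\pm G-\epsilon K)-\Psi\}\big]\Big\rangle\le1,$$

*where*

$$\Psi(\beta)=\log\big\langle\exp[t\kappa_0\{J(\beta,\beta')\wedge bR\}]\big\rangle'.$$

*In case (a), one can take $\kappa_0=1$ and $t_0=\epsilon/2$.*

We can now state the main result. Probabilities refer to the data and the draws jointly.

**Theorem 1** (The diameter controls the optimism). *Assume (A1) and (A2), and let $0<\epsilon<1$. There are constants $c,C>0$ and $\kappa\ge1$, depending only on $\epsilon$ and $B$, with the following property. For all $n,T\ge2$, every true distribution, every model and every prior, with probability at least $1-CT^{-c}\log n$,*

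$$|\bar G|\le\kappa J_{\max}+\epsilon\bar K+C\log T.\tag{5}$$

*In case (a), one can take $\kappa=1+\epsilon$, and on the same event*

$$\bar G\ge J_{\min}-\epsilon(J_{\max}+\bar K)-C\log T.\tag{6}$$

A sufficiently large power of $\log n$ is thus enough for the number of independent draws, regardless of the dimension of the model. The next theorem gives ADC a predictive justification. No candidate needs to be correct.

**Theorem 2** (Oracle inequality). *Consider countably many candidates satisfying (A1) and (A2). With the constants of Theorem 1, let $\alpha\ge\kappa$ and $\mathrm{pen}(S)\ge C\log T_S$. With probability at least $1-C(\log n)\sum_ST_S^{-c}$, every minimizer $\widehat S$ of ADC satisfies*

$$(1-\epsilon)\bar K(\widehat S)\le\inf_S\{3\alpha b\,K_{\max}(S)+2\,\mathrm{pen}(S)\}.\tag{7}$$

*In case (a), with $\alpha=1+\epsilon$, it also satisfies*

$$(1-\epsilon)\bar K(\widehat S)\le\inf_S\{(1+\epsilon)\bar K(S)+(1+2\epsilon)J_{\max}(S)-J_{\min}(S)+2\,\mathrm{pen}(S)\}.\tag{8}$$

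The right-hand sides contain the realized losses of the posteriors fitted to the full dataset. Suppose that, for the best candidate, $J_{\max}=O(\bar K)$ while $J_{\max}-J_{\min}$ and the penalty are $o(\bar K)$. Then (8) shows that ADC attains its loss within a factor $1+O(\epsilon)$, however irregular the other candidates are.

For consistency, let $\Delta_S=\inf_{\beta\in\Theta_S}K(\beta)$. In part (i) below, the size $|S|$ may be any nonnegative integer assigned to the model. It need not be the dimension of $\Theta_S$, which may be infinite.

**Theorem 3** (Model selection consistency). *Assume (A1)–(A3). Take $c$ and $\kappa$ from Theorem 1 with $\epsilon=1/2$, and fix $\alpha\ge\kappa$ and $a\ge2/c$. In each of the following settings,*

$$P\{\mathrm{ADC}(S^*)<\mathrm{ADC}(S)\text{ for all }S\ne S^*\}\to1.$$

*(i) The size $s_0$ is fixed, and there are at most $A^{j+1}$ candidates of size $j$, for a constant $A$. Moreover,*

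$$\mathrm{pen}(S)=|S|\log n,\qquad T_S=\lceil(\log n)^{a(|S|+1)}\rceil,$$

*and $\Delta_S/\log n\to\infty$ uniformly over $S\ne S^*$ with $|S|\le s_0$.*

*(ii) The candidates are indexed by subsets of $\{1,\dots,p\}$, where $p\ge n$, and $s_0$ may grow. Moreover,*

$$\mathrm{pen}(S)=\gamma|S|^2\log p,\qquad T_S=\lceil p^{a(|S|+1)}\rceil,$$

*and $\Delta_S\ge6\gamma s_0|S^*\setminus S|\log p$ whenever $|S|\le s_0$. Here $\gamma\ge\gamma_0$, a constant depending only on $a$, $\alpha$, $c_0$ and $B$.*

*(iii) The candidates and $T_S$ are as in (ii), $s_0$ is fixed, and $\mathrm{pen}(S)=|S|\log n+2\gamma|S|\log p$ with a fixed $\gamma\ge\gamma_0s_0$. Moreover, $\Delta_S/\log p\to\infty$ uniformly over $S\ne S^*$ with $|S|\le s_0$.*

Beyond (A1) and (A2), nothing is assumed about candidates larger than $S^*$, and there is no upper bound on their size.

**Remark:**

- In case (b), (4) and Markov's inequality give $\widehat J\le C_1J+3\log T$ and $J\le C_1(\widehat J+3\log T)$ for all $T^2$ pairs, with probability at least $1-2/T$. Hence (5), (7) and Theorem 3 hold, with other constants, when $\widehat J$ replaces $J$. The criterion then needs only the pointwise log-likelihoods of the draws.
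- If $V_n=O_p(1)$, the proof of part (i) also allows $\alpha=a=\log\log n$. No unknown constant then enters the procedure.

Finally, we show that two features of these results are unavoidable. Call the following a *simple problem*: $X_n\sim N(\mu^*,I_n)$, and there are two candidates. The correct one is the point mass at $\mu^*$. The wrong one is a discrete prior on mean vectors with $\Delta_S\ge n/4$.

**Theorem 4** (Lower bounds).

*(i) Consider any rule that selects a candidate from the data and from $T$ independent posterior draws of the mean vector under each candidate. For all $n$ and $T$, there is a simple problem on which it errs with probability at least $T^{-2/3}/72$.*

*(ii) For every $\alpha\ge0$, there are $p_\alpha>0$ and a sequence of simple problems with the following property. With probability at least $p_\alpha-o(1)$, the value of $\langle D\rangle+\alpha\langle\langle J\rangle'\rangle$ is smaller by at least $n/20$ for the wrong candidate. Moreover, $p_0=1$.*

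By part (i), the polynomial dependence on $T$ cannot be improved to a faster decay. Part (ii) is unaffected by any penalty of order $o(n)$. It covers ABIC, with $\alpha=0$, and DIC in the mean parameterization, with $\alpha=1/2$. If both candidates are assigned size one, ADC is consistent on these same problems by Theorem 3(i).

## 4 Applications to Generalized Linear Models and Their Nonlinear Competitors

Consider Gaussian, binary or Poisson responses with natural parameters $\eta_i(\beta)$ and means $\mu_i(\beta)$. Then

$$J(\beta,\beta')=\sum_i\{\eta_i(\beta)-\eta_i(\beta')\}\{\mu_i(\beta)-\mu_i(\beta')\}.$$

In the binary and Poisson cases, suppose that the true and fitted natural parameters lie in a fixed bounded interval. Condition (A1) then holds for any form of $\eta_i(\beta)$, including neural networks, regression trees, change-point models and random functions.

Suppose that $S^*$ is a canonical generalized linear model with true coefficient vector $\beta^*\in\mathbb R^{s_0}$. Assume that its normalized Gram matrix has eigenvalues bounded away from zero and infinity. Assume also that its prior density is at most $e^{Cs_0}$, and is at least $e^{-Cs_0}$ on the ball of radius $\sqrt{s_0/n}$ about $\beta^*$.

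Then $K\asymp n\|\beta-\beta^*\|^2$, and $G=U^T(\beta-\beta^*)$ with $E\|U\|^2=O(ns_0)$. The likelihood ratio is $e^{(G-K)/2}$. A Gaussian integral gives

$$\int e^{(G-K)/2+K/4}\,d\pi\le n^{-s_0/2}\exp\{O(s_0+\|U\|^2/n)\}.$$

On the ball, $K=O(s_0)$ and the uniform average of $e^{G/2}$ is at least one. The ball has volume at least $n^{-s_0/2}$, so

$$\int e^{(G-K)/2}\,d\pi\ge n^{-s_0/2}e^{-O(s_0)}.$$

Thus $V_n=O_p(s_0)$ with $c_0=1/4$, and (A3) holds.

### 4.1 Low-Dimensional Case

By Theorem 3(i), ADC with the ABIC penalty selects such a model against larger competitors of any form. Their posteriors may be multimodal, their parameters unidentified, and their fitted values capable of interpolating the data. Only competitors of equal or smaller size must be separated from the truth.

### 4.2 High-Dimensional Case

Suppose that the candidates of size at most $s_0$ are generalized linear models, and that the sparse eigenvalues of order $2s_0$ are bounded away from zero. Then $\Delta_S\gtrsim n\beta_{\min}^2|S^*\setminus S|$ for these candidates, where $\beta_{\min}=\min_j|\beta_j^*|$. Theorem 3(ii) gives consistency over all $2^p$ subsets as soon as

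$$n\beta_{\min}^2/(s_0\log p)\to\infty.$$

For comparison, Xue, Luo and Liang (2017) restrict the search to $|S|\le q$. They assume $q^4\log^2p=o(n)$, $q^6\log^2n=o(n\log p)$ and $\beta_{\min}\gg(q\log p/n)^{1/4}$. The last assumption already implies our signal condition when $s_0\le q=O(n/\log p)$.

## 5 Conclusion

We have shown that a finite sample from an ordinary posterior carries an observable bound on its own overfitting. The bound is uniform over priors and parameter spaces. It yields an invariant criterion that satisfies an oracle inequality and is consistent against arbitrarily irregular competitors.

The results have limits. The observations must be independent and satisfy (A1), and each candidate needs a sampler satisfying (A2). We do not address the search over a large model space, and the run lengths in Theorem 3(ii) are polynomial in the number of subsets of a given size. The constants are conservative, and we have not studied the criterion numerically. The best exponent of $T$ remains open, as does the need for the factor $\log n$ in Theorem 1.

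## Appendix A Technical Details

### A.1 Proof of Lemma 1

The argument normalizes a family of likelihood ratios and changes measure separately for each member. This device is also used by Siegmund and Yakir (2000).

We may assume $\pi(\omega>0)>0$. Put

$$q_x(\beta)=\omega(\beta)e^{\ell_x(\beta)}\Big/\int\omega e^{\ell_x}\,d\pi,\qquad Z=\int e^{\ell_{X_n}}\,d\pi.$$

Since $q_x$ integrates to one under $\pi$, the hypothesis and Jensen's inequality give

$$1=\int_{\omega>0}\pi(d\beta)\,E\Big[w_\beta(X_n)\int M_\beta(X_n,dz)\,q_z(\beta)\Big]\ge\int_{\omega>0}\pi(d\beta)\,E\left[\frac{w_\beta(X_n)}{\int M_\beta(X_n,dz)/q_z(\beta)}\right].$$

By Tonelli's theorem,

$$\int\frac{M_\beta(X_n,dz)}{q_z(\beta)}=\frac{Z\,\langle\omega(\beta')\Lambda(\beta,\beta')\rangle'}{\omega(\beta)e^{\ell_{X_n}(\beta)}}.$$

Substitution proves the lemma. ∎

### A.2 Proof of Lemma 2

**Case (a).** Formula (2) gives (3) with $b=4$.

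**Case (b).** Write $h_i=h_i(\cdot|\beta)$, $h_i'=h_i(\cdot|\beta')$ and $\delta_i=h_i'-h_i$. Let $E_i$ denote integration against $f_i^*$. Since $E_ie^{h_i}=1$,

$$K=2\sum_iE_i(e^{h_i}-1-h_i),\qquad J=\sum_iE_i\{(e^{h_i'}-e^{h_i})\delta_i\}.$$

Taylor's theorem gives

$$e^{-B}K\le\sum_iE_ih_i^2\le e^BK,\qquad e^{-B}J\le\sum_iE_i\delta_i^2\le e^BJ.\tag{9}$$

The triangle inequality now gives (3) with $b=4e^{2B}$.

For (4), we use the stability argument of McSherry and Talwar (2007). Changing one observation changes the posterior density with respect to $\pi$ by a factor of at most $e^{4B}$.

Let $\beta,\beta'$ be independent posterior draws. Given them, the density of $X_n$ with respect to $P^*$ is proportional to the product of the two posterior densities. Hence the conditional density of $X^{(i)}$, given $\beta$, $\beta'$ and all other observations, lies between $e^{-8B}f_i^*$ and $e^{8B}f_i^*$. By averaging, the same bounds hold given only $\mathcal F_i=\sigma(\beta,\beta',X^{(1)},\dots,X^{(i-1)})$.

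Since $\delta_i^2\le4B^2$,

$$E[e^{\delta_i(X^{(i)})^2}\mid\mathcal F_i]\le1+e^{8B+4B^2}E_i\delta_i^2,\qquad E[e^{-\delta_i(X^{(i)})^2}\mid\mathcal F_i]\le1-e^{-8B-4B^2}E_i\delta_i^2.$$

Iterating over $i$ and using (9) bounds the last two quantities in (4). Replacing $\delta_i$ by $h_i$ bounds the first.

**Case (c).** Replace each Poisson variable of mean $\mu$ by $N\ge2e^B$ independent Bernoulli variables of mean $\mu/N$. The resulting model satisfies (A1)(b) with bound $2B+1$. Its posterior and optimism depend on the data only through the $n$ counts.

As $N\to\infty$, the probability of each count vector converges to its Poisson probability. For each such vector, $\ell$, $G$, $K$ and $J$ converge to their Poisson versions, uniformly in $\beta$ and $\beta'$. Thus (3) passes to the limit. ∎

### A.3 Proof of Lemma 3

Write $\Theta_R=\{K<R\}$. By (3), $J\le bR$ on $\Theta_R\times\Theta_R$. Note also that $\Psi\ge0$.

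**Case (a).** For real $u$, let $w_\beta=\exp(uG-2u^2K)$, and let $M_\beta$ send $\xi$ to $\xi-2uv$. Under the weight $w_\beta$, the vector $\xi$ has law $N(2uv,I)$, so Lemma 1 applies. Here $\Lambda=\exp\{2uv^T(v-v')\}$, and therefore

$$e^{uK(\beta')-uK(\beta)}\Lambda=e^{uJ}.$$

Taking $\omega=1_{\Theta_R}e^{uK}$ gives

$$E\left\langle\frac{1_{\Theta_R}\exp(uG-2u^2K)}{\langle1_{\Theta_R}e^{uJ}\rangle'}\right\rangle\le1.$$

For $u=\pm t$ and $\beta\in\Theta_R$, the denominator is at most $e^\Psi$ with $\kappa_0=1$. Also $2t^2\le t\epsilon$ when $t\le\epsilon/2$. Jensen's inequality for the square root proves the claim.

For later use, $u=-t$ and $\omega=e^{-tK}$ give

$$E\left\langle\frac{\exp(-tG-t\epsilon K)}{\langle e^{-tJ}\rangle'}\right\rangle\le1,\qquad0<t\le\epsilon/2.\tag{10}$$

**Case (b).** We replace the shift by a coupling that changes few observations, in the spirit of Marton (1996). Set

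$$C_2=C_1+e^B,\qquad\epsilon_1=\frac{\epsilon}{2C_2},\qquad\kappa_1=\frac{16e^{8B}}{\epsilon_1},\qquad\kappa_0=2\kappa_1C_2,$$

and $t_0=\min\{1/(8B),\,\epsilon_1/8,\,1/(2\kappa_1)\}$. Let $g_i=\pm2h_i$ and

$$w_i(x)=1+t\{g_i(x)-E_ig_i\}\in[1/2,3/2].$$

Define a kernel $M_i$ by

$$w_i(x)M_i(x,dz)=t\{g_i(x)-g_i(z)\}_+f_i^*(z)\,dz+\big[1-tE_i\{g_i-g_i(x)\}_+\big]\mathbf 1_x(dz),$$

where $\mathbf 1_x$ is the unit mass at $x$. The right-hand side is nonnegative and has total mass $w_i(x)$. When it is integrated against $f_i^*(x)\,dx$, the two terms containing $t$ cancel, leaving $f_i^*(z)\,dz$. Lemma 1 therefore applies to $w_\beta=\prod_iw_i$ and $M_\beta=\bigotimes_iM_i$.

Put $H=\widehat K+e^BK$ and $Q=\widehat J+e^BJ$. We have $\sum_i\{g_i(X^{(i)})-E_ig_i\}=\pm G$. Since $\log(1+y)\ge y-y^2$ for $y\ge-1/2$, (9) gives

$$\log w_\beta\ge\pm tG-8t^2H\ge\pm tG-t\epsilon_1H.\tag{11}$$

Next, $\Lambda=\prod_i\Lambda_i$. With $x=X^{(i)}$,

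$$\Lambda_i-1=\frac t{w_i(x)}\int\{g_i(x)-g_i(z)\}_+\{e^{\delta_i(z)-\delta_i(x)}-1\}f_i^*(z)\,dz.$$

For $|y|\le4B$ we have $|e^y-1|\le e^{4B}|y|$. The Cauchy–Schwarz inequality thus yields

$$\Lambda_i-1\le8e^{4B}t\,\{h_i(x)^2+E_ih_i^2\}^{1/2}\{\delta_i(x)^2+E_i\delta_i^2\}^{1/2}.$$

Summing over $i$ and using (9),

$$\log\Lambda\le8e^{4B}t\sqrt{HQ}\le t\epsilon_1H+t\kappa_1Q.\tag{12}$$

Now define

$$Y_1=\frac{1_{\Theta_R}w_\beta}{\langle1_{\Theta_R}\Lambda\rangle'},\qquad Y_2=e^{H-C_2K},\qquad Y_3=\langle e^{Q-C_2J}\rangle'.$$

Lemmas 1 and 2 show that $E\langle Y_j\rangle\le1$ for $j=1,2,3$. Since $t\kappa_1\le1/2$, Hölder's inequality gives, for $\beta\in\Theta_R$,

$$\langle1_{\Theta_R}e^{t\kappa_1Q}\rangle'\le Y_3^{t\kappa_1}\big(\langle1_{\Theta_R}e^{t\kappa_0J}\rangle'\big)^{1-t\kappa_1}\le Y_3^{t\kappa_1}e^\Psi.$$

Combine this with (11), (12) and the identity $2\epsilon_1H=\epsilon K+2\epsilon_1\log Y_2$. We obtain

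$$1_{\Theta_R}\exp\big[\tfrac12\{t(\pm G-\epsilon K)-\Psi\}\big]\le Y_1^{1/2}\,Y_2^{t\epsilon_1}\,Y_3^{t\kappa_1/2}.$$

The three exponents sum to at most one. Another application of Hölder's inequality proves the claim.

**Case (c).** Use the Bernoulli approximation from Section A.2. The constants in case (b) do not depend on the number of observations. Moreover, $1\{K<R\}$ is at most the lower limit of the corresponding Bernoulli indicators. Fatou's lemma, applied to the sum over count vectors and the integral over $\pi$, proves the claim. ∎

### A.4 Proof of Theorem 1

Apply Lemma 3 with $\epsilon'=\epsilon/(10b^2)$ in place of $\epsilon$. Put

$$L=\tfrac14\log T,\qquad\tau=e^{-L},\qquad x=\frac{\epsilon'L}{3\kappa_0b},\qquad K^+=\max_kK(\beta_k).$$

We may assume $x\ge1$. Otherwise $T$ is bounded, and the assertion is vacuous for large $C$. Let $\mathcal R=\{1,2,4,\dots,R_*\}$, where $R_*$ is the smallest power of two exceeding $A_0n^2$. Choose the constant $A_0\ge2/\epsilon'^2$ so large that $K<R_*$ everywhere in cases (b) and (c).

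**Step 1: the second chain reaches the tails.** Condition on the data and the first chain. For each $k$, choose a quantile $z_k$ with

$$\Pi\{J(\beta_k,\cdot)\ge z_k\}\ge\tau\ge\Pi\{J(\beta_k,\cdot)>z_k\}.$$

By (A2), the second chain misses $\{J(\beta_k,\cdot)\ge z_k\}$ with probability at most $\exp(-T^{1/4})$. The same argument applies to the lower quantile. Except with probability $2T\exp(-T^{1/4})$, therefore, for every $k$,

$$\Pi\{J(\beta_k,\cdot)>J_{\max}\}\le\tau,\qquad\Pi\{J(\beta_k,\cdot)<J_{\min}\}\le\tau.\tag{13}$$

**Step 2: the two-sided bound.** For $R\in\mathcal R$, let $t_R=\min\{t_0,L/(\kappa_0bR)\}$. Apply Markov's inequality to Lemma 3 with $t=t_R$. Except with probability $2|\mathcal R|e^{-x}$, for both signs and all $R\in\mathcal R$,

$$\frac1T\sum_k1\{K(\beta_k)<R\}\exp\big[\tfrac12\{t_R(\pm G-\epsilon'K)-\Psi\}(\beta_k)\big]\le e^x.\tag{14}$$

Suppose that $K^+<R_*$, and take the smallest $R\in\mathcal R$ exceeding $K^+$. All indicators in (14) equal one, and $R\le1+2K^+$. By (13),

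$$\Psi(\beta_k)\le\log\big(e^{t_R\kappa_0J_{\max}}+\tau e^{t_R\kappa_0bR}\big)\le t_R\kappa_0J_{\max}+\log2.$$

Jensen's inequality applied to (14) gives

$$|\bar G|\le\kappa_0J_{\max}+\epsilon'\bar K+3x/t_R.\tag{15}$$

The last term satisfies

$$3x/t_R\le3x/t_0+\epsilon'R\le C\log T+2\epsilon'K^+.\tag{16}$$

**Step 3: the Gaussian lower bound.** Assume case (a), and keep $K^+<R_*$ and the same $R$. Since $\beta_1$ is a posterior draw, $\Pi\{K\le K(\beta_1)\}>\tau$ except with probability $\tau$. On the set $\{K\le K(\beta_1)\}$ we have $J(\beta_1,\cdot)\le bR$. Thus (13) forces $J_{\min}\le bR$, so $t_RJ_{\min}\le L$. Using (13) again,

$$\langle e^{-t_RJ(\beta_k,\cdot)}\rangle'\le e^{-t_RJ_{\min}}+\tau\le2e^{-t_RJ_{\min}}.$$

Treat (10), with $\epsilon'$ in place of $\epsilon$, by Markov's and Jensen's inequalities as in Step 2. Except with a further probability $|\mathcal R|e^{-x}$,

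$$\bar G\ge J_{\min}-\epsilon'\bar K-3x/t_R.\tag{17}$$

**Step 4: very large losses.** The event $K^+\ge R_*$ can occur only in case (a). We have $P(\chi_n^2>n+2\sqrt{nx}+2x)\le e^{-x}$ (Laurent and Massart, 2000). So $\|\xi\|^2\le2n+3x$ except with probability $e^{-x}$. When $K^+\ge R_*$, it follows that

$$|\bar G|\le2\|\xi\|\sqrt{K^+}\le\epsilon'K^++(2n+3x)/\epsilon'\le2\epsilon'K^++C\log T.$$

In this case also $J_{\min}\le n^2\le\epsilon'K^+$.

**Step 5: conclusion.** By (15)–(17) and Step 4, outside the exceptional events,

$$|\bar G|\le\kappa_0J_{\max}+\epsilon'\bar K+3\epsilon'K^++C\log T.$$

In case (a), also

$$\bar G\ge J_{\min}-\epsilon'\bar K-3\epsilon'K^+-C\log T.$$

By (3), $K^+\le b\{K(\beta_1')+J_{\max}\}$ and $K(\beta_1')\le b(\bar K+J_{\max})$. Hence $K^+\le2b^2(\bar K+J_{\max})$, and

$$\epsilon'\bar K+3\epsilon'K^+\le\epsilon(\bar K+J_{\max}).$$

This proves (5) and (6) with $\kappa=\kappa_0+\epsilon$. The total exceptional probability is at most

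$$2Te^{-T^{1/4}}+T^{-1/4}+(3|\mathcal R|+1)e^{-x}\le CT^{-c}\log n.\qquad∎$$

### A.5 Proof of Theorem 2

Apply Theorem 1 to every candidate and take a union bound. We have $\bar D-D^*=\bar K-\bar G$, $\alpha\ge\kappa\ge1$ and $J_{\max}\le bK_{\max}$. Thus (5) gives, for every $S$,

$$(1-\epsilon)\bar K-C\log T_S\le\bar D-D^*+\alpha J_{\max}\le3\alpha bK_{\max}+C\log T_S.\tag{18}$$

In case (a) with $\alpha=1+\epsilon$, (6) also bounds the middle expression by

$$(1+\epsilon)\bar K+(1+2\epsilon)J_{\max}-J_{\min}+C\log T_S.$$

Use the lower bound for $\widehat S$ and the upper bounds for $S$. The inequalities $\mathrm{ADC}(\widehat S)\le\mathrm{ADC}(S)$ and $\mathrm{pen}(S)\ge C\log T_S$ then give (7) and (8). ∎

### A.6 Proof of Theorem 3

In setting (i), $\sum_ST_S^{-c}\le\sum_{j\ge0}(A/\log^2n)^{j+1}$. In settings (ii) and (iii), the sum is at most $\sum_{j\ge0}p^jp^{-2(j+1)}$. Both bounds are $o(1/\log n)$. Hence (18) holds for all candidates with probability tending to one.

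By Markov's inequality, each draw from $S^*$ has loss above $(V_n+2\log T_{S^*})/c_0$ with probability at most $T_{S^*}^{-2}$. There are $2T_{S^*}$ draws. So, with probability tending to one, for all $S$,

$$\mathrm{ADC}(S)-\mathrm{ADC}(S^*)\ge\tfrac12\Delta_S+\mathrm{pen}(S)-\mathrm{pen}(S^*)-r_S,\tag{19}$$

where

$$r_S=\frac{3\alpha b}{c_0}(V_n+2\log T_{S^*})+C\log(T_ST_{S^*}).$$

**Part (i).** Uniformly in $S$, $r_S=(|S|+1)\,o_p(\log n)$. If $|S|>s_0$, the difference of penalties is at least $(|S|+1)\log n/(s_0+2)$. If $|S|\le s_0$ and $S\ne S^*$, then $\Delta_S$ dominates all other terms. In both cases the right-hand side of (19) is positive.

**Part (ii).** There is a constant $C'$, depending only on $a$, $\alpha$, $c_0$ and $B$, such that with probability tending to one, $r_S\le C'(|S|+s_0)\log p$ for all $S$. Take $\gamma_0=3C'$.

If $|S|>s_0$, the difference of penalties is at least $\gamma(|S|+s_0)\log p$, which exceeds $r_S$.

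If $|S|\le s_0$ and $S\ne S^*$, put $j=|S^*\setminus S|$, so that $j\ge\max(1,s_0-|S|)$. Then

$$\tfrac12\Delta_S+\mathrm{pen}(S)-\mathrm{pen}(S^*)\ge3\gamma s_0j\log p-2\gamma s_0j\log p\ge\gamma s_0\log p>r_S.$$

**Part (iii).** The same bound on $r_S$ holds. If $|S|>s_0$, then $|S|-s_0\ge(|S|+s_0)/(3s_0)$. The difference of penalties is therefore at least $2C'(|S|+s_0)\log p$, which exceeds $r_S$. For the remaining candidates, $\Delta_S$ dominates all other terms. ∎

### A.7 Proof of Theorem 4

We construct a random problem and then fix a realization. The prior is Ruelle's (1987) form of the random energy model.

Let $0<m<1$, and let $(u_j,\mu_j)$ be a Poisson process with intensity $mu^{-m-1}du\,\nu(d\mu)$, where $\nu$ is a nonatomic probability measure on $\mathbb R^n$. The sum $\sum_ju_j$ is almost surely finite. Let the wrong candidate put prior mass proportional to $u_j$ on $\mu_j$. Given $\mu^*$, the process is independent of $X_n$.

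Condition on $\mu^*$ and $X_n$, and write $\mathcal L(\mu)=\exp(-\|X_n-\mu\|^2/2)$. By the mapping theorem, the points $(u_j\mathcal L(\mu_j),\mu_j)$ form a Poisson process with intensity

$$mu^{-m-1}du\,\mathcal L(\mu)^m\nu(d\mu).$$

Thus the posterior has weights $(W_j)$ with the Poisson–Dirichlet law $\mathrm{PD}(m,0)$. Its atoms $\tilde\mu_j$ are independent of the weights and are independent draws from $\nu_X\propto\mathcal L^m\nu$.

A size-biased weight from $\mathrm{PD}(m,0)$ has law $\mathrm{Beta}(1-m,m)$ (Pitman and Yor, 1997). So $T$ posterior draws all coincide with probability

$$E\sum_jW_j^T=\frac{\Gamma(T-m)}{\Gamma(1-m)\Gamma(T)}\ge\frac{T^{-m}}{\Gamma(1-m)},\tag{20}$$

where the inequality follows from the log-convexity of $\Gamma$. On this event their common value $\tilde\mu$ has law $\nu_X$.

**Part (i).** Take $m=2/3$ and $\mu^*\sim N(0,I)$. Let $\nu$ be $N(2\mu^*/3,I/2)$ conditioned on $\|\mu-\mu^*\|^2\ge n/4$. Assign the labels 1 and 2 to the two candidates at random.

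Without the conditioning, $\nu_X$ would be $N(\mu^*/2+X_n/4,\,3I/8)$. The triple $(\mu^*,\tilde\mu,X_n)$ would then be centered Gaussian with

$$\mathrm{Var}(\mu^*)=\mathrm{Var}(\tilde\mu)=\mathrm{Cov}(\mu^*,X_n)=\mathrm{Cov}(\tilde\mu,X_n)=I,\qquad\mathrm{Cov}(\mu^*,\tilde\mu)=3I/4.$$

Its density $\phi$ is symmetric in $\mu^*$ and $\tilde\mu$. With the conditioning, the density of the triple is at least

$$\phi\cdot1\{\|\tilde\mu-\mu^*\|^2\ge n/4\}.$$

This function is also symmetric. Its integral is $P(\chi_n^2\ge n/2)$, which is at least $1/12$ by the Paley–Zygmund inequality.

When the draws from the wrong candidate coincide, the rule sees only $X_n$ and one vector for each label. The laws of this observation under the two labelings share the symmetric component above. By (20) and $\Gamma(1/3)<3$, the average error probability is at least

$$\frac12\cdot\frac1{12}\cdot\frac{T^{-2/3}}3.$$

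Some realization of the problem has at least this error probability.

**Part (ii).** Take $m=3/4$ and $\mu^*=0$. Let $\nu$ be $N(0,I)$ conditioned on $\|\mu\|^2\ge n/4$. Then $\nu_X$ is $N(3X_n/7,\,4I/7)$ conditioned on the same event.

Since $\|X_n\|^2/n\to1$ in probability, the conditioning event has probability tending to one under this normal law. The law of large numbers gives

$$\frac{D(\tilde\mu_j)-D^*}n\to\frac{16}{49}+\frac47-1=-\frac5{49},\qquad\frac{J(\tilde\mu_j,\tilde\mu_k)}n\to\frac87\quad(j\ne k).$$

In both limits, the conditional mean absolute error given $X_n$ tends to zero in probability. The atoms are independent of the weights, so

$$\frac{\langle D\rangle+\alpha\langle\langle J\rangle'\rangle-D^*}n=-\frac5{49}+\frac{8\alpha}7\Big(1-\sum_jW_j^2\Big)+o_p(1).$$

The correct candidate has criterion value $D^*$. Put

$$p_\alpha=P\Big\{\alpha\Big(1-\sum_jW_j^2\Big)<\frac1{25}\Big\}.$$

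Then $p_0=1$. Also $p_\alpha>0$, because (20) shows that the largest weight is not almost surely bounded away from one. On the event defining $p_\alpha$, the leading terms above sum to less than $-5/49+8/175$, which is less than $-1/20$. Fixing a suitable realization of the prior for each $n$ completes the proof. ∎
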